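\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fill}{Fill}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ep}{\varepsilon}

\title{\bf Stable vortex links of prescribed shape for the Ginzburg-Landau system in the London limit, controlled by an external magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article proves that the vortex set of a strongly type-II superconductor can be prescribed from outside the sample. Let $\Omega\subset\R^3$ be any smooth bounded domain without cavities and let $L\subset\Omega$ be any smooth oriented link. For every sufficiently large Ginzburg-Landau parameter we find a curl-free applied field, depending on that parameter, and a local minimizer of the full Ginzburg-Landau energy whose entire zero set is a smooth link, isotopic to $L$ and within a prescribed distance of it. The material is homogeneous and no current crosses its boundary. The proof combines a Meissner current which calibrates the link with a nonlinear approximation theorem, which produces this current even in samples where the linear London theory cannot. The smoothness and the isotopy type of the zero set rely on a recent classification theorem of Liu and Zhao.
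\end{abstract}

\section{Introduction}

This work concerns the extent to which the state of a superconductor can be controlled from outside. We begin by recalling the model. With lengths measured in units of the penetration depth, a sample $\Omega\subset\R^3$ in an applied field $B_0$ has the energy
\begin{equation}\label{G}
G_\ep(\psi,A)=\int_\Omega\Big(\frac12|\nabla_A\psi|^2+\frac{(1-|\psi|^2)^2}{4\ep^2}\Big)dx+\frac12\int_{\R^3}|\curl A-B_0|^2\,dx .
\end{equation}
Here $\psi:\Omega\to\C$ is the order parameter, $A$ is the magnetic potential, $\nabla_A=\nabla-iA$, and $1/\ep$ is the Ginzburg-Landau parameter. Writing $j_A(\psi)=\mathrm{Im}(\bar\psi\nabla_A\psi)$ for the supercurrent and $\n$ for the outer normal, critical points solve
\begin{equation}\label{GL}
\left\{\begin{array}{ll}
-\nabla_A^2\psi=\ep^{-2}(1-|\psi|^2)\psi,&\text{ in }\Omega,\\[2pt]
\nabla_A\psi\cdot\n=0,&\text{ on }\partial\Omega,\\[2pt]
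\curl(\curl A-B_0)=\mathbf 1_\Omega\, j_A(\psi),&\text{ in }\R^3.
\end{array}\right.
\end{equation}

Botelho and Barros \cite{BB} study the existence of a boundary control which brings the density $|\psi|^2$ as close as possible to a target. An existence result does not say which patterns can be reached, nor whether they are stable. For small $\ep$ the main feature of the density is its zero set, made of vortex lines. So we ask whether these lines can be placed where one wishes and kept there. The control we use is already latent in \cite{BB}. The admissible set there involves $B_0$ only through $\curl B_0$ and prescribes no boundary values for $\curl A$. It therefore leaves free a curl-free applied field, such as that of distant coils.

Local minimizers with vortex lines were constructed by Montero, Sternberg and Ziemer \cite{MSZ} and by Jerrard, Montero and Sternberg \cite{JMS}, following the method of Kohn and Sternberg \cite{KS}. There the lines are segments held by the shape of the boundary. Alama, Bronsard and Montero \cite{ABM} treat the diameter of a ball, and Rom\'an, Sandier and Serfaty \cite{RSS} describe the lines near the first critical field. In these results the lines end on the boundary. A closed line tends to shrink. In the physics literature loops are sustained by a magnet or a wire inside the sample \cite{DRMP,FL}, and knots by passing to models with two components \cite{RGB}. The closest result we know is due to Enciso and Peralta-Salas \cite{EP2}, who find solutions with arbitrarily entangled vortex lines. Their solutions have small amplitude, are not obtained as local minimizers, and may have further zeros.

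We prove that, in every smooth sample without cavities and for small $\ep$, every link is, up to a small isotopy, the whole zero set of a local minimizer of \eqref{G} with $B_0$ the gradient of a harmonic polynomial. The precise statement is Theorem \ref{main}.

The proof rests on two observations. First, a Meissner current $V$ exerts a Lorentz force on a vortex line, and near any analytic link the London equation $\curl^2V+V=0$ has a solution whose force both balances the line tension and confines the line. Building a local solution and then approximating it globally is the strategy of \cite{EP1}. Here, however, the linear approximation theorem is false. In a ball centered at the origin, a solution tangent to the boundary satisfies $\Delta(x\cdot V)=x\cdot V$ with zero boundary values, so that $x\cdot V\equiv0$. The second observation is that the missing currents are created by the cubic term of the nonlinear Meissner equation $\curl^2A+(1-\ep^2|A|^2)A=0$ (see \cite{Ch}). An oscillating field of size about $\ep^{-2/3}$, which barely changes the density, is rectified by this term into an arbitrary surface current of size $|\log\ep|$. The use of a nonlinearity to reach missing directions is familiar in fluid control \cite{AS}.

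\section{A controllability result for the vortex set}

Let $\Omega\subset\R^3$ be open, bounded and connected, with $C^\infty$ boundary and with $\R^3\setminus\overline\Omega$ connected. Let $L=L_1\cup\dots\cup L_m\subset\Omega$ be a smooth oriented link, that is, a finite union of disjoint smooth oriented simple closed curves. We denote its length by $|L|$ and put $\N_r=\{\dist(\cdot,L)<r\}$.

The control variable is a harmonic polynomial $P$. We take $B_0=\nabla P$ and a divergence-free polynomial field $A_P$ with $\curl A_P=B_0$. The state space is $H^1(\Omega;\C)\times(A_P+\V)$, where
$$\V=\{a\in L^6(\R^3;\R^3):\ \nabla a\in L^2,\ \dv a=0\},\qquad \|a\|_\V=\|\curl a\|_{L^2}.$$
Local minimizers are understood in the norm topology of this space. They solve \eqref{GL}.

\begin{thm}\label{main}
Let $\Omega$ and $L$ be as above, and let $\delta\in(0,1)$ be so small that $\overline{\N_\delta}\subset\Omega$ is a tubular neighborhood of $L$. There is $\ep_0>0$ such that, for each $\ep\in(0,\ep_0)$, there exist a harmonic polynomial $P$ and a local minimizer $(\psi,A)$ of $G_\ep$, with $B_0=\nabla P$, having the following properties.
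\begin{enumerate}
\item $1-\delta\le|\psi|\le1$ in $\overline\Omega\setminus\N_\delta$, and $\psi$ has degree one on each positively oriented meridian of $\partial\N_\delta$.
\item $d\psi$ has rank two on $Z=\psi^{-1}(0)$. The smooth link $Z$, oriented by the winding of $\psi$, is carried onto $L$ by an isotopy supported in $\N_\delta$.
\item $\|B_0\|_{L^2(\Omega)}\le\ep^{-2/3-\delta}$. If $\partial\Omega$ contains open pieces of two non-parallel planes, one may even require $\|B_0\|_{L^2(\Omega)}\le C|\log\ep|$, with $C$ independent of $\ep$.
\end{enumerate}
\end{thm}

The rest of this section is the proof. We write $\lambda=|\log\ep|$, $j(u)=j_0(u)$, and
$$e_\ep(u)=\frac12|\nabla u|^2+\frac{(1-|u|^2)^2}{4\ep^2},\quad E_\ep(u;D)=\int_De_\ep(u),\quad \langle T(u),\zeta\rangle=\frac1{2\pi}\int j(u)\cdot\curl\zeta .$$
We use three known results on this energy.

\medskip\noindent
{\bf (T1)} \cite{JS,ABO} Let $D$ be a bounded Lipschitz domain and $E_\ep(u_\ep;D)\le C\lambda$. Along a subsequence, $T(u_\ep)$ converges in flat norm to an integer rectifiable $1$-current $T$ without boundary in $D$, and $\liminf\lambda^{-1}E_\ep(u_\ep;O)\ge\pi\|T\|(O)$ for all open $O\subset D$. For a link $L\subset D$ there are maps with $|u_\ep|\le1$, $T(u_\ep)\to L$ and $\lambda^{-1}E_\ep(u_\ep;D)\to\pi|L|$. Compactness and the lower bound also hold in dimension two, hence on the sphere. There $T(u)$ is the Jacobian divided by $\pi$, and $T$ is a finite sum of Dirac masses with integer weights.

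\medskip\noindent
{\bf (T2)} \cite{JS} There are $C,\alpha>0$ such that, for every ball $B$ of radius $r\ge2\ep$, all $u\in H^1(B)$ and all $\zeta\in C_c^\infty(B;\R^3)$,
$$|\langle T(u),\zeta\rangle|\le C\|\zeta\|_\infty\frac{E_\ep(u;B)}{\log(r/\ep)}+C(\ep/r)^\alpha\, r\|\nabla\zeta\|_\infty\big(r+E_\ep(u;B)\big).$$

\noindent
{\bf (T3)} \cite[Proposition 2.4]{LZ} Suppose $u:\R^3\to\C$ minimizes $E_1$ under compactly supported perturbations, $u(0)=0$, and $\liminf_{R\to\infty}E_1(u;B_R)/(2\pi R\log R)<2$. Then $u$ is the standard straight vortex of degree $\pm1$. In particular its zero set is a line, on which $du$ has rank two.

\medskip
The last result is from a recent preprint and is used only for item 2.

Replacing $L$ by a $C^1$-close link and decreasing $\delta$, we may assume that $L$ is real analytic. We fix $\sigma=\min(\delta/2,1/24)$.

\subsection{A trapping current near the link}

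A \emph{London field} is a solution of $\curl^2V+V=0$. Equivalently, $\dv V=0$ and $\Delta V=V$. Such fields are real analytic.

In a tube around $L$, the homotopy formula for the normal retraction gives a linear operator $\mathcal P$, bounded in each $C^k$, with $\curl\mathcal PW=W$ whenever $\dv W=0$. No obstruction arises, because $2$-forms restrict to zero on $L$. If $W=O(\dist(\cdot,L)^2)$, then $\mathcal PW=O(\dist(\cdot,L)^3)$.

\begin{lem}\label{trap}
There are a closed tube $K=\overline{\N_{3r_1}}\subset\Omega$ and a smooth field $\omega$ near $K$ such that $\omega$ is the unit tangent on $L$, $|\omega|<1$ in $K\setminus L$, and $V=\curl\omega$ is a London field.
\end{lem}

\begin{proof}
Let $\omega^0(x)$ be $1-\dist(x,L)^2$ times the unit tangent at the point of $L$ nearest to $x$, and let $V^0=\curl\omega^0$. Both are analytic near $L$. Let $\Sigma$ be a thin analytic ribbon containing $L$, with unit normal $\nu$. Integrating across the ribbon, we find an analytic field $\eta$ tangent to $\Sigma$ with
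$$\dv_\Sigma\eta=-\nu\cdot(\curl^2V^0+V^0),\qquad \eta=0\text{ on }L.$$
The Cauchy-Kovalevskaya theorem gives a solution $V=V^0+W$ of $\Delta V=V$ near $L$ with $W=0$ and $\partial_\nu W=\eta$ on $\Sigma$. On $\Sigma$ we have $\dv V=\nu\cdot\eta=0$ and $\curl W=\nu\times\eta$. The latter gives $\nu\cdot\curl^2W=\dv_\Sigma\eta$. Hence, on $\Sigma$,
$$\partial_\nu\dv V=\nu\cdot(\Delta V+\curl^2V)=\nu\cdot(V^0+\curl^2V^0)+\dv_\Sigma\eta=0 .$$
So $\dv V$ solves $\Delta f=f$ with zero Cauchy data and vanishes. Thus $V$ is a London field.

The field $W$ is divergence-free and vanishes on $L$ together with its gradient. Therefore $\omega=\omega^0+\mathcal PW$ satisfies $\curl\omega=V$ and $|\omega|=1-\dist(\cdot,L)^2+O(\dist(\cdot,L)^3)$. It remains to take $r_1$ small.
\end{proof}

\subsection{Producing the current from outside the sample}

The next result provides an approximate Meissner state $A_0$, whose current $Y$ is tangent to the boundary and close to $-\lambda V/2$ near the link.

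\begin{prop}\label{meissner}
For small $\ep$ there are $A_0,X\in C^\infty(\overline\Omega;\R^3)$ and $p\in C^\infty(\overline\Omega)$ such that, with $Y=\curl X$,
\begin{gather}
\curl A_0=X+\nabla p\ \text{ in }\Omega,\qquad X\times\n=0\ \text{ on }\partial\Omega,\label{M1}\\
\|A_0\|_{C^1}+\|p\|_{C^1}\le\ep^{-2/3-\sigma},\qquad |Y+(1-\ep^2|A_0|^2)A_0|\le\ep^{1/2},\label{M2}\\
Y/\lambda\to-V/2\ \text{ in }C^2(\overline{\N_{2r_1}})\ \text{ as }\ep\to0.\label{M3}
\end{gather}
\end{prop}

\begin{proof}
For $f\in L^2(\Omega;\R^3)$ let $Sf\in H(\curl)$ and $S_0f\in H_0(\curl)$ be the solutions $W$ of
$$\int_\Omega\curl W\cdot\curl\zeta+W\cdot\zeta=\int_\Omega f\cdot\zeta$$
for all $\zeta$ in the respective space. Thus $(\curl Sf)\times\n=0$ and $S_0f\times\n=0$. Both operators are symmetric. By the Friedrichs inequalities for div-curl systems \cite{ABDG}, they are continuous on $C^\infty(\overline\Omega)$, and the solutions are smooth up to the boundary wherever $f$ is. Since $\curl S_0f$ is divergence-free and tangent to $\partial\Omega$, the same inequalities give
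\begin{equation}\label{fried}
\|\curl S_0f\|_{H^1}\le C\|f\|_{L^2}.
\end{equation}

\emph{Step 1: surface currents suffice.} For a tangential field $\xi\in L^2(\partial\Omega)$ define $W_\xi\in L^2_{loc}(\Omega)$ by
$$\int_\Omega W_\xi\cdot f=\int_{\partial\Omega}\xi\cdot Sf,\qquad f\in L^2\text{ with compact support in }\Omega.$$
This is a London field, and it depends linearly and continuously on $\xi$. We claim that $V$ lies in the $L^2(K)$ closure of these fields.

Let $f\in L^2(K)$ be orthogonal to all of them. Then $W=Sf$ satisfies $W\times\n=0$ as well as $\curl W\times\n=0$. Its extension by zero is a London field in the connected set $\R^3\setminus K$, so it vanishes there. If $\tilde V\in C_c^\infty(\Omega)$ equals $V$ near $K$, then $\int f\cdot V=\int W\cdot(\curl^2\tilde V+\tilde V)=0$. This proves the claim.

We may restrict ourselves to fields of the form
\begin{equation}\label{xi}
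\xi=\tfrac3{16}\,b^3\,|\nabla\varphi|\ \n\times\nabla\varphi,\qquad b,\varphi\in C^\infty(\partial\Omega),\quad\nabla\varphi\neq0\text{ on supp}\,b,
\end{equation}
since they are dense. Indeed, to approximate a continuous field, cover most of $\partial\Omega$ by small disjoint closed coordinate patches. On each patch take $\varphi$ linear in the coordinates, and take $b$ constant except near the edge.

\emph{Step 2: oscillating London fields.} Fix $\xi$ as in \eqref{xi}. Let $d=\dist(\cdot,\partial\Omega)$. Extend $b$, $\varphi$ and $k=|\nabla\varphi|$ to a collar as constants along normals, and then cut off $b$ near the inner end of the collar. For large $N$ set
$$\Phi=i\varphi-kd,\qquad \tilde F_N=\frac bN\,\mathrm{Im}\Big(e^{N\Phi}+\frac12e^{2N\Phi}\Big)\nabla d,\qquad f_N=(1-\Delta)\tilde F_N,$$
$$F_N=\tilde F_N-S_0f_N,\qquad U_N=\curl F_N .$$
Then $F_N\times\n=0$ and $\curl^2F_N+F_N=\nabla\dv\tilde F_N$. So $U_N$ is a London field. Each $C^l(\overline\Omega)$ norm of these fields is bounded by a power of $N$.

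Since $\nabla\Phi\cdot\nabla\Phi=O(d)$, we have $|f_N|\le C(1+Nd)e^{-cNd}$, hence $\|f_N\|_{L^2}\le CN^{-1/2}$. By \eqref{fried} and a direct computation of $\curl\tilde F_N$, the field $U_N$ differs by $O(N^{-1/2})$ in $L^3$ from
$$b\,\big(e^{-Nkd}\cos N\varphi+e^{-2Nkd}\cos2N\varphi\big)\,\nabla\varphi\times\nabla d,$$
whose $L^3$ norm is $O(N^{-1/3})$. The mean in $t$ of $(x\cos t+y\cos2t)^3$ is $\frac34x^2y$, and $N\int_0^\infty\frac34e^{-4Nks}ds=\frac3{16k}$. The Riemann-Lebesgue lemma therefore gives
\begin{equation}\label{rect}
N|U_N|^2U_N\,dx\rightharpoonup\xi\,dS\quad\text{as measures on }\overline\Omega .
\end{equation}

On compact subsets of $\Omega$, $U_N$ and its derivatives decay faster than any power of $N$. To see this, integrate by parts along the level sets of $d$, using $\nabla\varphi\ne0$. This gives $|\int f_N\cdot\zeta|\le C_lN^{2-l}\|\zeta\|_{C^l(\overline\Omega)}$ for every $l$. For $\zeta\in C_c^\infty(\Omega)$ it follows that
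$$\int U_N\cdot\zeta=\int\tilde F_N\cdot\curl\zeta-\int f_N\cdot S_0\curl\zeta$$
decays faster than any power, uniformly on bounded sets of test fields. The mean value property for $\Delta U_N=U_N$ concludes the argument.

Put $W_N=S(N|U_N|^2U_N)$. Its $C^l(\overline\Omega)$ norms are bounded by powers of $N$. By \eqref{rect} and the symmetry of $S$, $W_N\rightharpoonup W_\xi$ in $L^2_{loc}$. Since $(\curl^2+1)W_N\to0$ in $C^\infty_{loc}(\Omega)$, so does $(1-\Delta)W_N$. Hence $W_N\to W_\xi$ in $C^\infty_{loc}(\Omega)$.

\emph{Step 3: the amplitude.} Let $N=\ep^{-s}$, define $t$ by $\ep^2t^3=\lambda N$, and set
$$A_0=tU_N+\lambda W_N,\qquad X=\lambda\curl W_N-tF_N,\qquad p=t\dv\tilde F_N .$$
Then \eqref{M1} holds and $Y=\ep^2|tU_N|^2tU_N-A_0$. Consequently
$$|Y+(1-\ep^2|A_0|^2)A_0|=\ep^2\big||tU_N|^2tU_N-|A_0|^2A_0\big|\le C\ep^{2/3}(\lambda N)^C .$$
If $s>0$ is small, \eqref{M2} follows for small $\ep$. As $t$ is at most a power of $N$, Step 2 gives $Y/\lambda\to-W_\xi$ in $C^\infty_{loc}(\Omega)$.

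Finally, let $\xi$ vary slowly with $\ep$ in such a way that $W_\xi\to V/2$ in $L^2(K)$. Interior estimates for London fields give \eqref{M3}.
\end{proof}

\subsection{The applied field and an auxiliary functional}\label{aux}

Extend $A_0$ and $p$ smoothly to $\R^3$, with a fixed compact support and comparable $C^1$ norms. Extend $X$ and $Y$ by zero. By \eqref{M1}, $\curl X=Y$ in $\R^3$, and the bounded field $M=\curl A_0-X-\nabla p$ vanishes in $\Omega$.

Let $\Gamma=1/(4\pi|x|)$. Cutting off $M$ near $\partial\Omega$ changes $\Gamma*M$ arbitrarily little in $W^{2,4}(\Omega)$ and makes it harmonic near $\overline\Omega$. Since $\R^3\setminus\overline\Omega$ is connected, the Runge-Walsh theorem gives a vector $\Pi$ of harmonic polynomials with $\|\Pi-\Gamma*M\|_{W^{2,4}(\Omega)}\le\ep^3$. We define
$$P=\dv\Pi,\qquad A_P=\curl\Pi .$$
Then $\curl A_P=\nabla P$ and
\begin{equation}\label{size}
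\|\nabla P\|_{L^2(\Omega)}\le C(1+\|A_0\|_{C^1}+\|p\|_{C^1}),
\end{equation}
which gives the first bound in item 3.

The field $a_0=\curl(\Gamma*X)\in\V$ satisfies $\curl^2a_0=Y$. With $\vartheta=\dv(\Gamma*A_0)$ we have $\curl\Gamma*(M+X)=A_0+\nabla\vartheta$. Hence
$$Q:=A_P+a_0-\nabla\vartheta\quad\text{satisfies}\quad\|Q-A_0\|_{C^{1/4}(\overline\Omega)}\le C\ep^3 .$$
We now split off the Meissner state, as is done for the linear London state in \cite{Ro}. Put $\rho=(1-\ep^2|A_0|^2)^{1/2}$ and write a general state as
$$\psi=e^{i\vartheta}\rho\,v,\qquad A=A_P+a_0+a,\qquad (v,a)\in H^1(\Omega)\times\V.$$
Expanding the squares gives, with a constant $c_\ep$,
\begin{equation}\label{split}
G_\ep(\psi,A)=c_\ep+\int_\Omega\ell_0+\frac12\|a\|_\V^2+\int_\Omega Y\cdot(j_a(v)+a),
\end{equation}
$$\ell_0=\frac12|\nabla_a(\rho v)|^2+\frac{\rho^4(1-|v|^2)^2}{4\ep^2}-(\rho^2Q+Y)\cdot j_a(v)+\frac{\rho^2}2(|Q|^2-|A_0|^2)|v|^2 .$$

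Near the boundary $Y$ is much larger than $\lambda$, so the last term of \eqref{split} cannot be handled by (T1). We replace it by a term which has the same variations when there are no vortices far from $L$. Take $\chi\in C_c^\infty(\N_{2r_1})$ with $0\le\chi\le1$ and $\chi=1$ on $\N_{r_1}$, and set
$$\omega_\ep=\chi\big(\omega-\mathcal P(V+2Y/\lambda)\big),\qquad Y_1=Y+\tfrac\lambda2\curl\omega_\ep .$$
By \eqref{M3}, $\omega_\ep\to\chi\omega$ in $C^2$. The field $Y_1$ is divergence-free, tangent to $\partial\Omega$ and zero in $\N_{r_1}$. With $g(s)=1-\max(s,1/2)^{-2}$, define
$$\ell=\ell_0+g(|v|)\,Y_1\cdot j_a(v)-\tfrac\lambda2(1-|v|^2)\,a\cdot\curl\omega_\ep,$$
$$\mathcal E(v,a)=\int_\Omega\ell+\frac12\|a\|_\V^2-\pi\lambda\langle T(v),\omega_\ep\rangle .$$
Since $j_a(v)=j(v)-|v|^2a$, we obtain
\begin{equation}\label{same}
G_\ep(\psi,A)=c_\ep+\mathcal E(v,a)+\int_{\Omega\setminus\N_{r_1}}Y_1\cdot\frac{j(v)}{|v|^2}\qquad\text{if }|v|\ge\tfrac12\text{ outside }\N_{r_1}.
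\end{equation}

By \eqref{M2}, the quantities $1-\rho$, $|\nabla\rho|$, $|\rho^2Q+Y|$ and $\ep|Y_1|$ are $O(\ep^{1/4})$. Also $|g(s)|\le C|1-s^2|$. Let $e_\ep(v,a)$ denote $e_\ep(v)$ with $\nabla_a$ in place of $\nabla$. For $|v|\le2$ we then have
\begin{equation}\label{l1}
|\ell-e_\ep(v,a)|\le C\ep^{1/4}\big(e_\ep(v,a)+1+|a|^2\big).
\end{equation}
In particular, for each $\tau>0$ and all small $\ep$,
\begin{equation}\label{l2}
|\ell-e_\ep(v)|\le\tau e_\ep(v)+C_\tau(1+|a|^2).
\end{equation}

\subsection{Minimization of the auxiliary functional}

Choose $\beta_i\in C_c^\infty(\N_{r_1};\R^3)$ with circulation $1$ on $L_i$ and $0$ on the other components. Let $\mathcal C$ be the set of pairs $(v,a)$ such that
\begin{equation}\label{constr}
|v|\le2,\qquad E_\ep(v;\Omega)+\tfrac12\|a\|_\V^2\le(\pi|L|+1)\lambda,\qquad|\langle T(v),\beta_i\rangle-1|\le\tfrac12\ \text{ for all }i.
\end{equation}
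This set is weakly compact, and $\mathcal E$ is weakly lower semicontinuous on it. For small $\ep$ it contains $(u_\ep,0)$, with $u_\ep$ the maps associated with $L$ in (T1), and $\mathcal E(u_\ep,0)=o(\lambda)$. From now on $(v,a)$ denotes a minimizer of $\mathcal E$ on $\mathcal C$, and $(\psi,A)$ is the corresponding state.

\begin{lem}\label{conv}
As $\ep\to0$ we have $T(v)\to L$, $\|a\|_\V^2=o(\lambda)$, and $\lambda^{-1}e_\ep(v)\,dx\rightharpoonup\pi\mathcal H^1|_L$ on $\overline\Omega$. In particular the last two constraints in \eqref{constr} are strict for small $\ep$.
\end{lem}

\begin{proof}
Pass to a subsequence with $T(v)\to T$ as in (T1). For open $O\subset\Omega$ we have $\int_O|a|^2\le C|O|^{2/3}\lambda$. Using \eqref{l2} in $O$ and \eqref{l1} outside $O$, we get
$$\liminf\lambda^{-1}\int_\Omega\ell\ge(1-\tau)\pi\|T\|(O)-C_\tau|O|^{2/3}.$$
The measure $\|T\|$ is carried by open sets of arbitrarily small volume. So the lower limit is at least $\pi\|T\|(\Omega)$. Since $\mathcal E(v,a)\le o(\lambda)$,
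$$\pi\big(\|T\|(\Omega)-\langle T,\chi\omega\rangle\big)+\limsup\frac{\|a\|_\V^2}{2\lambda}\le0 .$$
By Lemma \ref{trap} both terms vanish and $T$ is carried by $L$. Having no boundary, $T$ equals $\sum m_iL_i$ with integers $m_i$. The last constraint forces $m_i=1$. It follows that $\lambda^{-1}\int\ell\to\pi|L|$, and then $\lambda^{-1}E_\ep(v;\Omega)\to\pi|L|$ by \eqref{l2}. Together with the local lower bound in (T1), this identifies the limit measure.
\end{proof}

Extend $v$ to a neighborhood of $\overline\Omega$ by even reflection along the normals. For a center $x\in\overline\Omega$ write $B_r=B_r(x)$ and $h(r)=E_\ep(v;B_r)$.

\begin{lem}\label{almost}
For each $\tau>0$ there is $r_\tau>0$ such that, for $\ep,r\le r_\tau$, $x\in\overline\Omega$ and $w\in v+H^1_0(B_r)$,
$$h(r)\le E_\ep(w;B_r)+\tau h(2r)+r^{5/4}\log(2+r/\ep).$$
\end{lem}

\begin{proof}
We may assume $|w|\le2$ and $E_\ep(w;B_r)\le h(r)$. Suppose first that $B_r\subset\Omega$. For $\beta=\omega_\ep$ or $\beta=\beta_i$, we claim that $I=\langle T(w)-T(v),\beta\rangle$ satisfies
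\begin{equation}\label{I}
\lambda|I|\le Cr^{1/2}(h(2r)+r).
\end{equation}
We have $I=0$ unless $B_r$ meets $K$, and in that case $B_{2r}\subset\Omega$. If $r\ge\ep^{1/2}$, replace $\beta$ by $\beta-\beta(x)$, cut off between $B_r$ and $\partial B_{2r}$. This does not change $I$, and (T2) gives $\lambda|I|\le Cr(h(2r)+r)$. If $r<\ep^{1/2}$, then $|I|\le Cr^{3/2}h(r)^{1/2}\le Cr(h(r)+r)$ and $\lambda\le2|\log r|$. This proves \eqref{I}.

Since $h(2r)\le C\lambda$, \eqref{I} and Lemma \ref{conv} show that $(w,a)\in\mathcal C$ for small $r$ and $\ep$. Thus $\mathcal E(v,a)\le\mathcal E(w,a)$. Use \eqref{l2} with $\tau/8$, and $\int_{B_r}|a|^2\le C\lambda r^2$. We get
$$h(r)\le E_\ep(w;B_r)+\tfrac\tau4h(r)+C_\tau\lambda r^2+Cr^{1/2}(h(2r)+r).$$
The assertion follows, because $\lambda\le\log(2+r/\ep)+|\log r|$.

If $B_r$ meets $\partial\Omega$, it does not meet $K$. Apply the same comparison, now with $I=0$, to the restriction of $w$ to $B_r\cap\Omega$ and to the reflection of its restriction to $B_r\setminus\overline\Omega$. Then add the two inequalities. The reflection changes energies by a factor $1+O(r)$, which is absorbed in $\tau h(2r)$.
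\end{proof}

\subsection{Absence of vortices away from the link}

We need competitors for Lemma \ref{almost}. The comparison scheme follows Sandier and Shafrir \cite{SS}, and the regularization is that of Almeida and Bethuel \cite{AB}. Let $\Sp$ be the unit sphere. For $u\in H^1(\Sp;\C)$ let $\Fill_\epsilon(u)$ be the least value of $E_\epsilon$ among extensions of $u$ to the unit ball.

\begin{lem}\label{fill}
Let $|u|\le2$, $m=E_\epsilon(u;\Sp)$ and $\Lambda=|\log\epsilon|$.
\begin{enumerate}
\item[(a)] $\Fill_\epsilon(u)\le m/2+C\epsilon^{-2}$ for all $\epsilon>0$.
\item[(b)] There is $\eta>0$ such that $\Fill_\epsilon(u)\le2m/3$ whenever $\epsilon\le\eta$ and $m\le\eta\Lambda$.
\item[(c)] Let $\epsilon_k\to0$ and $m_k\le3\pi\Lambda_k$. Along a subsequence, $T(u_k)\to\delta_{q_+}-\delta_{q_-}$ for some $q_\pm\in\Sp$, and
$$\Fill_{\epsilon_k}(u_k)\le m_k/2+(\pi\iota+o(1))\Lambda_k,$$
where $\iota=0$ if $q_+=q_-$ and $\iota=1$ otherwise.
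\end{enumerate}
\end{lem}

\begin{proof}
The Dirichlet integral of a harmonic function in the unit ball is at most half that of its trace on $\Sp$. This gives (a). In (b) and (c) we may add thin shells to the ball, since shrinking the result back to radius one decreases the energy.

Let $w$ minimize $E_\epsilon(w;\Sp)+\frac12\epsilon^{-3/2}\|w-u\|_{L^2}^2$. Then $|w|\le2$, $E_\epsilon(w;\Sp)\le m$ and $\|w-u\|_{L^2}^2\le2\epsilon^{3/2}m$. So linear interpolation from $u$ to $w$ in a shell of width $\epsilon$ costs at most $C\epsilon^{1/2}m$. Moreover
$$-\Delta w=\epsilon^{-2}(1-|w|^2)w+f,\qquad |f|\le4\epsilon^{-3/2},\qquad\|f\|_{L^2}^2\le2\epsilon^{-3/2}m,$$
and hence $|\nabla w|\le C/\epsilon$.

Let $D_s$ be the geodesic discs around a point $q$. For some $s\in(\epsilon^{9/10},\epsilon^{4/5})$ we have $s\int_{\partial D_s}e_\epsilon(w)\le10\Lambda^{-1}E_\epsilon(w;D_{\epsilon^{4/5}})$. The Pohozaev identity, with the conformal dilation field at $q$, gives
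$$\epsilon^{-2}\int_{D_s}(1-|w|^2)^2\le Cs\int_{\partial D_s}e_\epsilon(w)+Cs\|f\|_{L^2}\|\nabla w\|_{L^2}.$$
With the gradient bound, this yields
\begin{equation}\label{poh}
\big||w(q)|-1\big|^4\le C\Lambda^{-1}E_\epsilon(w;D_{\epsilon^{4/5}}(q))+C\epsilon^{1/20}m .
\end{equation}

(b) If $\eta$ is small, \eqref{poh} shows that $|w|$ is uniformly close to $1$. So $w=|w|e^{i\phi}$ on $\Sp$. Pass to $e^{i\phi}$ in a second shell of width $\epsilon$, at cost $C\epsilon m$, and extend $\phi$ harmonically. The total energy is at most $(\frac12(\min|w|)^{-2}+C\epsilon^{1/2})m\le2m/3$.

(c) Along a subsequence, $\Lambda_k^{-1}e_{\epsilon_k}(w_k)$ converges to a measure $\nu$, and $T(w_k)\to\sum d_i\delta_{q_i}$ by (T1). Here $\sum d_i=0$ and $\sum|d_i|\le3$, so the limit has the stated form. It is also the limit of $T(u_k)$, because $\|w_k-u_k\|_{L^2}\,m_k^{1/2}\to0$.

We may assume that $j(w_k)/\sqrt{\Lambda_k}$ converges weakly in $L^2$. The limit is curl-free, hence equal to $\nabla\phi$ for some $\phi\in H^1(\Sp)$. Since $|w_k|\to1$ in $L^2$, lower semicontinuity gives $\nu\ge\frac12|\nabla\phi|^2dS$. Adding the atoms given by (T1),
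$$\nu(\Sp)\ge\frac12\int_\Sp|\nabla\phi|^2+2\pi\iota .$$

If $\iota=0$, let $z_k=1$. Otherwise let $z_k=y/\max(|y|,\epsilon_k)$, where $y$ is a complex coordinate orthogonal to the line through $q_\pm$, vanishing on it, and oriented so that $z_k|_\Sp$ has degree $\pm1$ at $q_\pm$. Let $\hat\phi$ be the harmonic extension of $\phi$. For constants $c_k$ put $u_k'=z_k\exp i(c_k+\sqrt{\Lambda_k}\,\hat\phi)$. Since $j(z_k)/\sqrt{\Lambda_k}\rightharpoonup0$ in $L^2$, the energy of $u_k'$ in the ball is at most
$$\Big(\pi|q_+-q_-|+\frac14\int_\Sp|\nabla\phi|^2+o(1)\Big)\Lambda_k\le m_k/2+(\pi\iota+o(1))\Lambda_k .$$
Its energy on $\Sp$ is $O(\Lambda_k)$. It now suffices to join $w_k$ to $u_k'|_\Sp$, across a shell of small width $\gamma$, at cost $(C\gamma+o(1))\Lambda_k$ with $C$ independent of $\gamma$.

By \eqref{poh} there is a finite set, containing $q_\pm$ and the large atoms of $\nu$, away from which $|w_k|\ge1/2$ locally for large $k$. Let $\Sp'$ be the sphere minus the discs of radius $\gamma/2$ around these points. The maps $w_k$ and $z_k$ have the same degrees around the discs, so $w_k=|w_k|z_ke^{i\phi_k}$ on $\Sp'$. By Rellich's theorem we may choose $c_k$ with
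$$\int_{\Sp'}|\phi_k-c_k-\sqrt{\Lambda_k}\,\phi|^2=o(\Lambda_k).$$
Enlarge the discs to radii in $(\gamma,2\gamma)$, chosen so that on their boundary circles the same integrand has integral $o(\Lambda_k)$ and both maps have energy at most $C\Lambda_k/\gamma$.

Outside the discs, interpolate modulus and phase linearly. This costs $(C\gamma+o(1))\Lambda_k$. There remain finitely many cylinders of size $\gamma$, with energy at most $C\Lambda_k$ on their boundaries. Extension with homogeneity zero from their centers costs $C\gamma\Lambda_k$.
\end{proof}

In the next lemma $v(x)$ is the limit of the averages of $v$ over small balls.

\begin{lem}\label{clear}
There are $\eta_1,r_2>0$ with the following property. If, along a sequence, $x\in\overline\Omega$, $r\le r_2$, $r/\ep\to\infty$ and $h(r)\le\eta_1r\log(r/\ep)$, then $|v(x)|\to1$.
\end{lem}

\begin{proof}
Let $\theta=2^{-9}$, $\eta_1=\eta\theta/3$, $R_0=\theta^{-2}/\eta$ and $f(r)=h(r)/r$. Suppose $r\ge R_0\ep$ and $f(r)\le\eta_1\log(r/\ep)$. We claim that, for almost every $s\in(\theta r,r/2)$,
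$$h(s)\le\tfrac23sh'(s)+D,\qquad D=\tfrac\theta8h(r)+r^{5/4}\log(2+r/\ep).$$
If $h'(s)\le\eta\log(s/\ep)$, this follows from Lemma \ref{almost} and Lemma \ref{fill}(b) with $\epsilon=\ep/s$. Otherwise $\frac23sh'(s)\ge h(r)$, because $\log(\theta r/\ep)\ge\frac12\log(r/\ep)$.

Hence $s^{-3/2}(h(s)-D)$ is nondecreasing. As $(2\theta)^{3/2}=\theta/8$, we get
$$f(\theta r)\le\tfrac14f(r)+\theta^{-1}r^{1/4}\log(2+r/\ep).$$
For small $r_2$ the bound on $f$ thus passes from $r$ to $\theta r$. After $n$ steps we reach a radius $r_*\in[\theta R_0\ep,R_0\ep)$ with
$$f(r_*)\le Cn4^{-n}+C\sum_{i\ge1}i\,4^{-i}\min(1,\theta^{-i}r_*)^{1/4}.$$
Since $n\to\infty$ and $r_*\to0$, we conclude that $f(r_*)\to0$.

For $s\le r_*$, the same argument with Lemma \ref{fill}(a) gives $f(\theta s)\le\frac14f(s)+Cs^{1/4}+C(s/\ep)^2$. So $f(s)\le C(s/\ep)^{2\gamma}$ for some $\gamma>0$. By Poincar\'e's inequality, the averages $v_s$ over $B_s$ converge and $|v(x)-v_s|\le C(s/\ep)^\gamma$. For fixed small $s/\ep$ we have $|v_s|\to1$, because $f(r_*)\to0$. The lemma follows.
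\end{proof}

Lemmas \ref{conv} and \ref{clear} show that $|v|\to1$, and hence $|\psi|\to1$, uniformly on compact subsets of $\overline\Omega\setminus L$. Since $T(v)\to L$, the degree on each meridian is one for small $\ep$.

\subsection{Local minimality}

Fix $\ep$ so small that $|v|\ge3/4$ outside $\N_{r_1/2}$. Let $(w,a')$ be close to $(v,a)$ in $H^1\times\V$, with $|w|\le2$ and $|w-v|\le1/4$. Then $(w,a')\in\mathcal C$ by Lemma \ref{conv}. Outside $\N_{r_1/2}$ we have
$$\frac{j(w)}{|w|^2}-\frac{j(v)}{|v|^2}=\nabla\arg\frac wv,$$
and this gradient is orthogonal to $Y_1$. By \eqref{same}, the state corresponding to $(w,a')$ has energy at least $G_\ep(\psi,A)$.

For small $t>0$, replacing $|\psi|$ by $|\psi|-t(|\psi|-1)_+$ is a change of this kind. It lowers $G_\ep$ unless $|\psi|\le1$. So $|\psi|\le1$, which completes item 1. Then $|v|<3/2$, and the condition $|w|\le2$ is automatic.

Thus $(\psi,A)$ is a local minimizer for the norm of $(H^1\cap L^\infty)\times\V$. In particular it solves \eqref{GL}. The restriction $\dv a=0$ produces no multiplier, since the equations for $\psi$ give $\dv(\mathbf 1_\Omega j_A(\psi))=0$. By elliptic regularity, $\psi\in H^2(\Omega)\cap C^\infty(\Omega)$.

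We remove the $L^\infty$ norm by the argument of Brezis and Nirenberg \cite{BN}. Let $(\psi_k,A_k)$ minimize $G_\ep$ under the constraints $\|\psi_k-\psi\|_{L^2}\le1/k$ and $\|A_k-A\|_\V\le1/k$. Truncation shows that $|\psi_k|\le1$. Suppose that $(\psi,A)$ is not a local minimizer. Then $G_\ep(\psi_k,A_k)<G_\ep(\psi,A)$ for all $k$, which also forces $\psi_k\to\psi$ in $H^1$.

Put $z=\psi_k-\psi$ and $b=A_k-A$. Subtracting the Euler-Lagrange equations gives, with a multiplier $\mu_k\ge0$ and for all $\zeta\in H^1(\Omega)$,
$$\mathrm{Re}\int_\Omega\nabla_{A_k}z\cdot\overline{\nabla_{A_k}\zeta}+(1+\mu_k)z\bar\zeta=\mathrm{Re}\int_\Omega f_k\bar\zeta+ib\psi\cdot\overline{\nabla_{A_k}\zeta},$$
where $|f_k|\le C_\ep|z|+|b||\nabla_A\psi|$. Thus $f_k\to0$ in $L^3$, while $b\psi\to0$ in $L^6$. Take $\zeta=(|z|-t)_+z/|z|$ with $t>0$. The left side is at least $\int|\nabla_{A_k}\zeta|^2+|\zeta|^2$. The diamagnetic and Sobolev inequalities give
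$$\|(|z|-t)_+\|_{L^6}\le o(1)\,|\{|z|>t\}|^{1/3},$$
uniformly in $t$. By Stampacchia's lemma, $\|z\|_\infty\to0$. This contradicts the minimality already proved. Hence $(\psi,A)$ is a local minimizer.

\subsection{The zero set}\label{zeros}

We already know that $Z=v^{-1}(0)$ converges to $L$ in Hausdorff distance. We must exclude extra components and small knots at every scale.

\emph{Step 1: an energy bound at all scales.} Put $\Theta(s)=h(s)/(2\pi s\log(s/\ep))$ and let $0<\tau<1/8$. We claim that there are $R$ and $r_3$ such that, for small $\ep$,
\begin{equation}\label{dens}
\Theta(s)<1+2\tau\qquad\text{for all }x\in K\text{ and }R\ep\le s\le r_3 .
\end{equation}
If $r_3$ is small, Lemma \ref{conv} gives $\Theta<1+\tau$ on $[r_3,2r_3]$ for small $\ep$. Suppose \eqref{dens} fails. Let $s_1$ be the largest radius below $r_3$ with $\Theta(s_1)=1+2\tau$, and let $s_2$ be the first larger radius with $\Theta(s_2)=1+\tau$. For almost every $s\in(s_1,s_2)$,
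$$h(s)\le\tfrac12sh'(s)+\pi(1+\tau/2)\,s\log(s/\ep).$$
If $h'(s)\le3\pi\log(s/\ep)$, this follows from Lemmas \ref{almost} and \ref{fill}(c), for $R$ large and $r_3$ small, since $\Theta(2s)\le5/4$. Otherwise it follows from $\Theta(s)\le5/4$. Therefore
$$s\Theta'\ge\Theta-1-\frac\tau2-\frac\Theta{\log(s/\ep)}>0\quad\text{on }(s_1,s_2)$$
for large $R$. This contradicts $\Theta(s_1)>\Theta(s_2)$.

\emph{Step 2: intermediate scales.} Let $x_k\in Z$, $r_k\to0$ and $\epsilon_k=\ep_k/r_k\to0$. Put $u_k(y)=v(x_k+r_ky)$ and $\Lambda_k=|\log\epsilon_k|$. By \eqref{dens} and (T1), along a subsequence $\Lambda_k^{-1}e_{\epsilon_k}(u_k)\rightharpoonup\mu$ and $T(u_k)\to T$ locally in $\R^3$, where
\begin{equation}\label{mu}
\pi\|T\|\le\mu,\qquad\mu(B_s(y))\le2\pi s\ \text{ for all }y\text{ and }s .
\end{equation}
By Lemma \ref{clear}, $|u_k|\to1$ locally uniformly outside the support of $\mu$. Since $u_k(0)=0$, we have $\mu\neq0$.

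Suppose $T=0$. By slicing, along a further subsequence the Jacobians of $u_k|_{\partial B_s(0)}$ tend to zero for almost every $s$. Let $m(s)=\liminf\Lambda_k^{-1}E_{\epsilon_k}(u_k;\partial B_s(0))$. Then $\mu(B_s(0))\le\frac23s\,m(s)$. This follows from \eqref{mu} if $m(s)\ge3\pi$, and otherwise from Lemmas \ref{almost} and \ref{fill}(c) with $\iota=0$. By Fatou's lemma, $m(s)\le\frac d{ds}\mu(B_s(0))$ almost everywhere. So $s^{-3/2}\mu(B_s(0))$ is nondecreasing. With \eqref{mu} this forces $\mu=0$, a contradiction.

Thus $T\ne0$. It is a sum, without cancellation, of simple curves which are closed or infinite in both directions. A simple arc of length $2s$ which is not a segment lies in a ball of radius less than $s$, centered at the midpoint of its chord. So \eqref{mu} forces $T$ to be a single straight line of multiplicity one, and then $\mu=\pi\|T\|$. Hence $|u_k|\to1$ off this line, with degree $\pm1$ around it. It follows that $(Z-x_k)/r_k$ converges to the line, locally in Hausdorff distance.

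\emph{Step 3: the scale $\ep$.} Let $x_k\in Z$ and $u_k(y)=v(x_k+\ep_ky)$. The function $\rho v$ solves the first equation of \eqref{GL} with potential $Q+a$. Moreover $-\Delta a=\mathbf 1_\Omega(j_{Q+a}(\rho v)-Y)$, and the right side is $O(\ep^{-3/4})$ in $L^2$. Hence $\|Q+a\|_{C^{1/4}(\overline\Omega)}\le C\ep^{-3/4}$, and the rescaled potentials tend to zero in $C^{1/4}$.

By the Schauder estimates for equations in divergence form, a subsequence of $u_k$ converges in $C^1_{loc}$ to a map $u$ with $u(0)=0$. By Lemma \ref{almost} and \eqref{dens}, $u$ satisfies the hypotheses of (T3). Consequently, for small $\ep$, $d\psi$ has rank two on $Z$. Also, for each fixed $R$ and uniformly in $x\in Z$, the set $\ep^{-1}(Z-x)\cap B_R(0)$ is a single arc, $C^1$-close to a diameter.

\emph{Step 4: the isotopy.} Fix a small $\tau>0$. By Steps 2 and 3 there is $r_4>0$, as small as we wish, with the following property for small $\ep$. For all $x\in Z$ and $0<r\le r_4$, the set $Z\cap B_r(x)$ is within Hausdorff distance $\tau r$ of a diameter.

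We apply Reifenberg's construction \cite{Re}. Each point of a maximal $r/100$-separated subset of $Z$ has one nearest neighbor on each side along its diameter. Join neighbors and round the corners. This gives a smooth link $Z_r$, within Hausdorff distance $C\tau r$ of $Z$ and with curvature at most $C\tau/r$. In each ball $B_{r/10}(x)$, $x\in Z$, it is a single graph of slope at most $C\tau$ over the diameter.

It follows that $Z_r$ has a normal tube of radius $r/100$, and that $Z_{r/2}$ lies in this tube and meets each normal disc once, transversally. So $Z_{r/2}$ is isotopic to $Z_r$ inside the tube. For the same reason $L$ is isotopic to $Z_{r_4}$, since $Z\to L$, and $Z$ is isotopic to $Z_r$ when $r\le\ep$, by Step 3. Finitely many such isotopies, all supported in $\N_{r_4}\subset\N_\delta$, carry $Z$ onto $L$. The orientations agree by item 1. This proves item 2.

\subsection{Samples with two facets}

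Suppose that $\partial\Omega$ contains planar pieces with non-parallel normals $\n_1,\n_2$. We show that the linear response is then enough: $V$ lies in the $L^2(K)$ closure of the London fields $\curl S_0\nabla p$, $p\in C^\infty(\overline\Omega)$.

Let $f\in L^2(K)$ be orthogonal to them, and let $W\in H_0(\curl)$ solve
$$\int_\Omega\curl W\cdot\curl\zeta+W\cdot\zeta=\int_\Omega f\cdot\curl\zeta\qquad\text{for all }\zeta\in H_0(\curl).$$
Taking $\zeta=S_0\nabla p$ gives $\int W\cdot\nabla p=0$ for all $p$, so $W\cdot\n=0$. Thus $W$ is a London field in $\Omega\setminus K$ which vanishes on $\partial\Omega$.

On the $i$-th planar piece, $\partial_{\n_i}(W\cdot\n_i)=\dv W=0$. By unique continuation, $W\cdot\n_i=0$ in $\Omega\setminus K$. So $W$ is parallel to $\n_1\times\n_2$ and, being divergence-free, is constant in that direction. It therefore vanishes near a boundary point where that direction is transversal, and hence in all of $\Omega\setminus K$. Taking $\zeta\in C_c^\infty(\Omega)$ equal to the London field $-\curl V$ near $K$ gives $\int f\cdot V=0$, as required.

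Choose $p_l$ with $U_l=\curl S_0\nabla p_l\to V/2$ in $L^2(K)$, and put
$$A_0=\lambda U_l,\qquad X=-\lambda S_0\nabla p_l,\qquad p=\lambda p_l .$$
Then $Y=-A_0$, and \eqref{M1}--\eqref{M3} hold along any sequence $\ep_l$ tending to zero fast enough. Sections \ref{aux}--\ref{zeros} use nothing else about $A_0$, $X$ and $p$. So there is a fixed $l$ for which the construction succeeds for all small $\ep$, since otherwise we could choose such a sequence $\ep_l$ of failures. For this $l$, \eqref{size} gives $\|B_0\|_{L^2(\Omega)}\le C\lambda$. This finishes the proof of Theorem \ref{main}. \qed

\section{Conclusion}

We have shown that, for large Ginzburg-Landau parameter and in any smooth sample without cavities, a curl-free applied field can hold the vortex set of a local minimizer in the shape of any given link, up to a small isotopy. No pinning sites, inclusions or current leads are needed. A field of order $|\log\ep|$ suffices when the boundary has two non-parallel facets. In general we use a field of order $\ep^{-2/3-\delta}$, acting through the nonlinear Meissner effect. We do not claim that this exponent is optimal, and the threshold $\ep_0$ is not explicit. The result is static. Whether a time-dependent field can create these states from the vortex-free one is not decided here.

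\begin{thebibliography}{99}\small
\bibitem{AS} A. Agrachev and A. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005).
\bibitem{ABM} S. Alama, L. Bronsard and J. A. Montero, On the Ginzburg-Landau model of a superconducting ball in a uniform field, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 23 (2006).
\bibitem{ABO} G. Alberti, S. Baldo and G. Orlandi, Variational convergence for functionals of Ginzburg-Landau type, Indiana Univ. Math. J. 54 (2005).
\bibitem{AB} L. Almeida and F. Bethuel, Topological methods for the Ginzburg-Landau equations, J. Math. Pures Appl. 77 (1998).
\bibitem{ABDG} C. Amrouche, C. Bernardi, M. Dauge and V. Girault, Vector potentials in three-dimensional non-smooth domains, Math. Methods Appl. Sci. 21 (1998).
\bibitem{BB} F. S. Botelho and E. P. Barros, Existence of solution for an optimal control problem associated to the Ginzburg-Landau system in superconductivity, arXiv preprint (2019).
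\bibitem{BN} H. Brezis and L. Nirenberg, $H^1$ versus $C^1$ local minimizers, C. R. Acad. Sci. Paris 317 (1993).
\bibitem{Ch} S. J. Chapman, Superheating field of type II superconductors, SIAM J. Appl. Math. 55 (1995).
\bibitem{DRMP} M. M. Doria, A. R. de C. Romaguera, M. V. Milo\v{s}evi\'c and F. M. Peeters, Threefold onset of vortex loops in superconductors with a magnetic core, EPL 79 (2007).
\bibitem{EP1} A. Enciso and D. Peralta-Salas, Knots and links in steady solutions of the Euler equation, Ann. of Math. 175 (2012).
\bibitem{EP2} A. Enciso and D. Peralta-Salas, Entanglement of vortices in the Ginzburg-Landau equations for superconductors, arXiv:2402.08760.
\bibitem{FL} E. H. Fyhn and J. Linder, Controllable vortex loops in superconducting proximity systems, arXiv:1906.02178.
\bibitem{JMS} R. Jerrard, A. Montero and P. Sternberg, Local minimizers of the Ginzburg-Landau energy with magnetic field in three dimensions, Comm. Math. Phys. 249 (2004).
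\bibitem{JS} R. Jerrard and H. M. Soner, The Jacobian and the Ginzburg-Landau energy, Calc. Var. Partial Differential Equations 14 (2002).
\bibitem{KS} R. Kohn and P. Sternberg, Local minimisers and singular perturbations, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).
\bibitem{LZ} Y. Liu and L. Zhao, Global minimizers of the Ginzburg-Landau equation, arXiv:2612.24720.
\bibitem{MSZ} J. A. Montero, P. Sternberg and W. Ziemer, Local minimizers with vortices in the Ginzburg-Landau system in three dimensions, Comm. Pure Appl. Math. 57 (2004).
\bibitem{Re} E. R. Reifenberg, Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type, Acta Math. 104 (1960).
\bibitem{Ro} C. Rom\'an, On the first critical field in the 3D Ginzburg-Landau model of superconductivity, arXiv:1802.09390.
\bibitem{RSS} C. Rom\'an, E. Sandier and S. Serfaty, Vortex lines interaction in the three-dimensional magnetic Ginzburg-Landau model, arXiv:2510.14910.
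\bibitem{RGB} F. N. Rybakov, J. Garaud and E. Babaev, Kelvin knots in superconducting state, arXiv:1807.02509.
\bibitem{SS} E. Sandier and I. Shafrir, Small energy Ginzburg-Landau minimizers in $\R^3$, J. Funct. Anal. 272 (2017).
\end{thebibliography}

\end{document}
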